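\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hyp}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\al}{\alpha}
\newcommand{\veps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\avg}{\frac1n\sum_{m=0}^{n-1}}

\title{Benign overfitting and cold posteriors for deep neural networks with heavy-tailed weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Castillo and Egels proved that an overparameterised ReLU network with independent heavy-tailed weights has an adaptive, near-minimax posterior if the likelihood is raised to a power $\al<1$. We study the same prior for all $\al\in[1,\infty]$. At $\al=\infty$ the prior is conditioned on interpolating the noisy data exactly. For $\al>1$, single draws from the posterior overfit. We show that, on average over the sample size, the (clipped) posterior mean nevertheless attains the minimax rate over compositional classes up to logarithmic factors. It does so adaptively to smoothness and intrinsic dimension, and uniformly in $\al$. The interpolating posterior, which involves no noise model, even estimates the whole conditional distribution of the response at a near-minimax rate. A width $\sqrt n\log^3n$ suffices, and the exponent $1/2$ is sharp. The proofs replace the prior mass condition by a domination inequality, which says that the unused weights of the network can supply independent noise at all design points for a polylogarithmic cost in log-prior probability.

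\medskip
\noindent\textbf{Keywords:} Bayesian deep neural networks, heavy-tailed priors, cold posteriors, benign overfitting, conditional density estimation.
\end{abstract}

\section{Introduction}

Deep neural networks often have more parameters than there are observations, and they are often trained until they fit the data exactly. A related Bayesian practice is to raise the likelihood to a power $\al>1$, which gives a `cold' posterior \citep{wenzel}. The theory of adaptive rates for Bayesian networks concerns the opposite range $\al\le1$, in which the posterior does not fit the noise. See for instance \citet{polson} and \citet{kongkim}, who build on the approximation results of \citet{sh} and \citet{kl}.

Our starting point is the prior of \citet{ce}, inspired by \citet{ac}. It draws all weights of a fixed, oversized network independently from one heavy-tailed law with a very small scale. Its fractional posteriors ($\al<1$) adapt to smoothness and intrinsic dimension without any hyperprior. Further results on fractional posteriors have since been obtained by \citet{ace} and \citet{nguyen}. In their discussion, Castillo and Egels make two suggestions that lie outside this theory. Drawing on experiments of \citet{fortuin}, they suggest that with heavy tails the value of $\al$ should matter little for prediction. They also ask whether the risk of their method could descend a second time at very large widths.

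These questions cannot be handled by the usual prior mass arguments. For $\al>1$ the working model underestimates the noise level, so that no network is close to the true distribution of the data in Kullback--Leibler divergence. At $\al=\infty$, every network in the support of the posterior reproduces all the noise.

What is known about interpolation in fixed dimension does not point to a positive answer either. Interpolation with standard kernels is inconsistent \citep{rz}, and this includes the kernels of infinitely wide ReLU networks with Gaussian weights \citep{haas}. Rate-optimal interpolating estimators do exist, but they contain spikes by design, through a singular kernel \citep{brt,cst} or a modified kernel or activation function \citep{haas}. Closest to this paper is the work on random interpolating networks that began with \citet{buzaglo} for noiseless data. \citet{harel} consider threshold networks with binary weights and noisy binary labels. Extending ideas of \citet{manoj}, they show that a random interpolator overfits in a `tempered' way: its excess risk is controlled but does not vanish. \citet{madhow} treat ReLU networks with continuous uniform weights, and their bounds do not vanish when a fixed fraction of the labels is corrupted.

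The contributions of this paper are as follows. We keep the prior of Castillo and Egels unchanged.
\begin{itemize}
\item In Gaussian regression, the posterior mean is adaptive and near-minimax over compositional classes, uniformly in $\al\in[1,\infty]$. The posterior spreads out by just the variance that the working likelihood lacks. At $\al=\infty$ this is benign overfitting at the minimax rate, by a procedure that was not designed for it.
\item The law of $f(x)$ under the interpolating posterior is an adaptive estimator of the conditional law of $Y$ given $X=x$, with no model for the noise.
\item For a fixed $\al>1$ and width $n^a$, the predictive risk stays at a positive constant if $a<1/2$ and falls to the minimax rate if $a>1/2$. The transition thus takes place at the interpolation threshold.
\end{itemize}
All upper bounds are for the risk averaged over the sample sizes $m<n$. They hold at most sample sizes, and we do not prove them at every one. To our knowledge, they are the first minimax guarantees for a neural network prior conditioned to interpolate noisy data.

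\medskip
\emph{Outline of the paper.} Section \ref{sec:bnn} describes the framework, Section \ref{sec:main} states the results and Section \ref{sec:disc} discusses them. The main proofs are in Section \ref{sec:proofs}. The appendices contain auxiliary lemmas and the proof for narrow networks.

\medskip
\emph{Notation.} We write $[k]=\{1,\dots,k\}$, $\rho(t)=t\vee0$ and $C_B(t)=(-B)\vee(t\wedge B)$. The norm $\|\cdot\|$ is that of $L^2(P_X)$. The Hellinger distance is given by $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $d_H^2/2\le d_{TV}\le d_H$ for the total variation distance $d_{TV}$. Constants $C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on the fixed parameters of each statement. A quantity is \emph{polynomial} if its absolute value is at most $n^C$. Throughout, $n$ is large enough.

\section{Bayesian deep neural networks at low temperature}\label{sec:bnn}

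\subsection{Statistical framework}

The observations $(X_i,Y_i)\in[0,1]^d\times\R$ are iid with law $P_0$, and $E_0$ is the corresponding expectation. The $X_i$ have law $P_X$. Given $X_i=x$, the response has law $P_0(\cdot|x)$ with density $p_0(\cdot|x)$. The main example is
\begin{equation}\label{model}
Y_i=f_0(X_i)+\tau_0\xi_i,
\end{equation}
where $\tau_0>0$ and the $\xi_i$ are standard normal and independent of the design. The introduction took $\tau_0=1$. Interpolation needs distinct design points, and we assume the following throughout.

\begin{hyp}\label{hyp}
There are $c_0,\nu>0$ such that $P(|X_1-X_2|_\infty\le t)\le c_0t^\nu$ for all $t>0$.
\end{hyp}

This holds if $P_X$ has a bounded density on the cube, or on a compact submanifold of positive dimension.

\medskip
\emph{Compositional structure.} The class $\cG=\cG(q,\mathbf d,\mathbf t,\boldsymbol\beta,K)$ of \citet{sh} consists of the functions $g_q\circ\dots\circ g_0:[0,1]^{d_0}\to\R$ with $g_i:[a_i,b_i]^{d_i}\to[a_{i+1},b_{i+1}]^{d_{i+1}}$ and $|a_i|,|b_i|\le K$, where each coordinate of $g_i$ depends on at most $t_i\ge1$ variables and has $\beta_i$-H\"older norm at most $K$. The case $q=0$ is a H\"older ball. With $\beta_i^*=\beta_i\prod_{j>i}(\beta_j\wedge1)$ and $\gamma$ as in \eqref{param} below, let
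\[
\phi_n=\max_{0\le i\le q}\Big(\frac{\log^\gamma n}{n}\Big)^{\beta_i^*/(2\beta_i^*+t_i)}.
\]
Up to the logarithm, this is the minimax rate in model \eqref{model} under the conditions on $\mathbf t$ and $P_X$ of \citet[Theorem 3]{sh}.

\subsection{Deep ReLU networks and the heavy-tailed prior}

A network of depth $L$ is a function $A_{L+1}\circ\rho\circ A_L\circ\dots\circ\rho\circ A_1$, where the $A_l$ are affine and $\rho$ acts on each coordinate. Its weights are the coefficients of the $A_l$, shifts included. Its width is the largest number of neurons in a hidden layer, and its \emph{size} is the number of nonzero weights.

Let $h$ be a probability density such that, for some $c_1,c_2>0$ and $\kappa\ge0$,
\begin{itemize}
\item[(H1)] $h$ is symmetric, positive, bounded and decreasing on $[0,\infty)$;
\item[(H2)] $\log(1/h(t))\le c_1(1+\log^{1+\kappa}(1+t))$ for $t\ge0$;
\item[(H3)] $\int_t^\infty h\le c_2/t$ for $t\ge1$.
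\end{itemize}
The Cauchy density is an example. Fix $\delta>0$ and set
\begin{equation}\label{param}
L=\lceil\log^{1+\delta}n\rceil,\qquad \sigma=e^{-\log^{2(1+\delta)}n},\qquad \gamma=2(1+\delta)(1+\kappa)+1.
\end{equation}
The prior $\Pi$ of \citet{ce} is the law of the fully connected network with $L$ hidden layers of $N$ neurons whose $T\asymp LN^2$ weights are independent copies of $\sigma\zeta$, where $\zeta$ has density $h$. Except in Theorem \ref{thm:width}, we assume that for some fixed $a$
\begin{equation}\label{width}
\sqrt n\,\log^3n\le N\le n^a.
\end{equation}
This covers their choice $N=n$.

\subsection{Cold and interpolating posteriors}

For $\al\in(0,\infty]$, consider the working model
\begin{equation}\label{work}
f\sim\Pi,\qquad X_i\sim P_X,\qquad Y_i=f(X_i)+\al^{-1/2}\xi_i,
\end{equation}
where $f$, the $X_i$ and the standard normal $\xi_i$ are independent. Let $\Pi_{\al,m}$ be the conditional law of $f$ in this model given the first $m$ observations. For $\al<\infty$,
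\[
d\Pi_{\al,m}(f)\propto\exp\Big\{-\frac\al2\sum_{i=1}^m(Y_i-f(X_i))^2\Big\}\,d\Pi(f),
\]
and $\al=\tau_0^{-2}$ gives the usual posterior in model \eqref{model}. The \emph{interpolating posterior} $\Pi_{\infty,m}$ is the prior conditioned on $f(X_i)=Y_i$ for all $i\le m$. Our results hold for every version of this regular conditional distribution.

The predictive distribution $\hat P_m(\cdot|x)$ is the law of $f(x)+\al^{-1/2}\xi$, where $f\sim\Pi_{\al,m}$ and $\xi$ is an independent standard normal variable. Its risk is
\[
R_m=E_0\int d_H^2\big(P_0(\cdot|x),\hat P_m(\cdot|x)\big)\,dP_X(x).
\]
As $h$ may have no mean, we use the clipped posterior mean
\[
\hat f_m(x)=\int C_{\log n}(f(x))\,d\Pi_{\al,m}(f).
\]

\section{Main results}\label{sec:main}

\subsection{Adaptive rates in regression at all low temperatures}

\begin{theorem}\label{thm:reg}
Consider model \eqref{model} and the prior $\Pi$ with width as in \eqref{width}. Uniformly over $f_0\in\cG$ and $\al\in[\tau_0^{-2},\infty]$,
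\begin{align}
\avg E_0\|\hat f_m-f_0\|^2&\lesssim\phi_n^2\log^3n,\label{r1}\\
\avg R_m&\lesssim\phi_n^2\log n,\label{r2}\\
\avg E_0\Big|\int\|C_{\log n}(f)-f_0\|^2\,d\Pi_{\al,m}(f)-\Big(\tau_0^2-\frac1\al\Big)\Big|&\lesssim\phi_n\log^{5/2}n.\label{r3}
\end{align}
If $\al=\infty$, then with probability tending to one $\hat f_m(X_i)=Y_i$ for all $i\le m\le n$.
\end{theorem}

By \eqref{r3}, a single draw has mean squared error close to $\tau_0^2-1/\al$, so that a random interpolator overfits in a tempered way. By \eqref{r1}, averaging the draws removes this error down to the minimax rate. At $\al=\infty$ the average still interpolates, and the procedure uses neither $\tau_0$ nor any parameter of $\cG$.

\begin{remark}
a) By Markov's inequality, $E_0\|\hat f_m-f_0\|^2\lesssim\phi_n^2\log^4n$ for all but a fraction $1/\log n$ of the sample sizes $m<n$. The exceptional set may depend on $f_0$ and $\al$. By convexity, the estimator $n^{-1}\sum_{m<n}\hat f_m$ has risk $O(\phi_n^2\log^3n)$ for every $n$.

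b) The proofs use only the orders of magnitude of $L$ and $\log(1/\sigma)$. In particular, the width $\lceil\sqrt n\rceil$ of \citet{ce} is covered for sample sizes up to $n/\log^6n$.

c) The class $\cG$ enters only through an approximation result. Inequality \eqref{general} below applies to an arbitrary $f_0$.
\end{remark}

\subsection{Conditional distributions without a likelihood}

\begin{theorem}\label{thm:dens}
Let $\al=\infty$ and assume \eqref{width}. Uniformly over the conditional densities $p_0$ on $[0,1]$ such that $(x,y)\mapsto\sqrt{p_0(y|x)}$ belongs to a class $\cG$ with $d_0=d+1$,
\[
\avg R_m\lesssim\phi_n^2\log n.
\]
\end{theorem}

For a H\"older ball this is the classical minimax rate $n^{-2\beta/(2\beta+d+1)}$, up to a logarithmic factor. The noise may be heteroscedastic, skewed or multimodal. Since $d_{TV}\le d_H$, credible sets for $f(x)$ are asymptotically valid prediction sets for $Y$ given $X=x$, in the sense that their absolute coverage error, averaged over $x$ and $m$, tends to zero.

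\subsection{Influence of the width}

\begin{theorem}\label{thm:width}
Consider model \eqref{model} with $f_0\in\cG$. Fix $\al\in(\tau_0^{-2},\infty)$ and let $N=\lceil n^a\rceil$. Then
\[
\frac2n\sum_{n/2\le m<n}R_m=
\begin{cases}
d_H^2\big(\cN(0,\tau_0^2),\cN(0,1/\al)\big)+o(1)&\text{if }0<a<1/2,\\
O(\phi_n^2\log n)&\text{if }a>1/2.
\end{cases}
\]
Moreover, if $a<1/2$, then almost surely no network of this architecture interpolates the first $\lceil n/2\rceil$ observations.
\end{theorem}

A width $n^a$ with $a$ slightly below $1/2$ already suffices to approximate $f_0$ at the optimal rate. Increasing it further produces a new descent of the predictive risk, of the kind that \citet[Section 4.6]{ce} asked about.

\subsection{A domination inequality and an oracle inequality}

Prior mass arguments compare the prior with one well-chosen network. We compare it with a network that receives fresh random inputs at each design point.

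\begin{definition}
Fix $c\ge1$. A \emph{generator} of size $s$ is a pair $(G,\eta)$, where $\eta\in[n^{-c},1]$ and $G:[0,1]^{d+k}\to\R$ is a network with $k\le c\log^2n$, depth at most $c\log n$, width less than $N$, size at most $s$ and weights bounded by $n^c$. We denote by $Q(\cdot|x)$ the law of
\[
G(x,U)+\eta V,
\]
where $U$ and $V$ are independent and uniform on $[0,1]^k$ and $[-1,1]$. We denote by $Q_\al(\cdot|x)$ its convolution with $\cN(0,1/\al)$.
\end{definition}

Set $K_n(s)=(s+L\log^4n)\log^{\gamma-1}n$.

\begin{theorem}\label{thm:dom}
Assume \eqref{width} and fix $c\ge1$. There is a constant $C$ such that, for every generator of size $s$, all $x_1,\dots,x_n\in[0,1]^d$ with $\min_{i\ne i'}|x_i-x_{i'}|_\infty\ge n^{-c}$ and every Borel set $S\subset\R^n$,
\[
\Pi\big[(f(x_1),\dots,f(x_n))\in S\big]\ \ge\ e^{-CK_n(s)}\,\Big(\bigotimes_{i=1}^nQ(\cdot|x_i)\Big)(S).
\]
\end{theorem}

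The term $s\log^{\gamma-1}n$ is what a small ball around a deterministic network of size $s$ costs in \citet{ce}. The $n$ independent random inputs add only a polylogarithmic term. The inequality has no additive error and applies to arbitrarily small sets $S$, which is what allows exact interpolation.

\begin{theorem}\label{thm:oracle}
Assume \eqref{width}, fix $c\ge1$, and suppose that $p_0\le c$ and $E_0|Y_1|^{1/c}\le c$. Uniformly over $\al\in[1/n,\infty]$ and over generators of size $s$ and width at most $N/2$,
\[
\avg R_m\lesssim\log n\int d_H^2\big(P_0(\cdot|x),Q_\al(\cdot|x)\big)\,dP_X(x)+\frac{K_n(s)}n.
\]
\end{theorem}

\section{Discussion}\label{sec:disc}

\subsection{Discussion: the role of the unused weights}

In the analysis of fractional posteriors, the weights outside the approximating subnetwork need only be harmless. Here they are put to work. By homogeneity of the ReLU, a few very large weights can amplify a whole block of about $N^2$ unused weights, and under (H2) each of these large weights has a polylogarithmic cost. The block then serves as a table of random numbers, which the network reads at an address computed from $x$. The tables can give independent values to $n$ design points once $N^2$ slightly exceeds $n$. This construction is only a device for bounding the marginal likelihood from below, and we do not claim that posterior draws resemble it.

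Several of its ingredients are known. Sums of entries of random tables are used for uniform hashing by \citet{siegel} and \citet{pagh}. Pseudorandom generators are used to memorise label noise by \citet{manoj} and \citet{harel}. Storing $N^2$ numbers between two layers of width $N$ is the principle of the construction of \citet{kl}. Iterated tent maps go back, in this context, to \citet{telgarsky}, and \citet{bailey} use them to transform noise.

\subsection{Discussion: averaging over the sample size}

The passage from marginal likelihoods to average predictive risk is due to \citet{barron}; see also \citet{yb}. It needs no entropy bound, which is essential for a class that interpolates arbitrary responses. At the endpoint $\al=\tau_0^{-2}$, this classical argument can be combined directly with the prior mass bound of \citet{ce}. The new range is $\al>\tau_0^{-2}$, where the mixture predicts better than any single element of the model. That this can happen under misspecification is emphasised by \citet{gvo}. Theorem \ref{thm:dom} shows that for heavy-tailed networks it repairs the misspecification at the optimal rate.

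\subsection{Further work and open questions}

We do not know whether exceptional sample sizes really occur, nor whether the risk has a peak at the threshold of Theorem \ref{thm:width}. Our results concern means and predictive distributions, and do not decide the conjecture of \citet{ce} on the contraction rate of the usual posterior. They also concern exact posteriors only. It would be interesting to know whether a tractable approximation inherits their insensitivity to $\al$.

\section{Proofs of the main results}\label{sec:proofs}

A nonnegative number can be passed from one layer to the next by a single neuron, which we call a \emph{carrier}. A real number needs two. We use carriers without comment to store intermediate results and to equalise depths.

\subsection{Rescaling the prior}

Give each hidden neuron a \emph{level} $\lambda\in\R$. The inputs, the output and the constant unit that feeds the shifts have level $0$. Multiply each weight going from level $\lambda$ to level $\lambda'$ by $\sigma^{\lambda'-\lambda}$. By positive homogeneity of $\rho$, this does not change the function $f$. Under $\Pi$ the rescaled weight is $\sigma^{1+\lambda'-\lambda}\zeta$, and we call $1+\lambda'-\lambda$ its \emph{exponent}.

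\begin{lemma}\label{lem:plant}
Let $N\le n^a$. Suppose that the weights are split into three groups: \emph{free} weights, of exponent $0$; $s'$ \emph{prescribed} weights, with exponents in $[-1/2,4]$ and polynomial target values; and the remaining weights, with exponents at least $1/2$ and target value $0$. The event $\Omega_1$ that every rescaled weight that is not free lies within $\sigma^{1/3}$ of its target satisfies
\[
\Pi(\Omega_1)\ge\tfrac12\exp(-Cs'\log^{\gamma-1}n).
\]
The rescaled free weights are iid with density $h$ and independent of all others.
\end{lemma}

\begin{proof}
For a prescribed weight, $\zeta$ has to lie in an interval of length at least $\sigma$ contained in $[-\sigma^{-5},\sigma^{-5}]$. By (H1) and (H2), this has probability at least $\sigma h(\sigma^{-5})\ge\exp(-C\log^{\gamma-1}n)$. For the remaining weights, $|\zeta|\le\sigma^{-1/6}$ is enough. By (H3), this holds for all of them with probability at least $1-2c_2T\sigma^{1/6}\ge1/2$. Independence concludes the proof.
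\end{proof}

\subsection{Proof of Theorem \ref{thm:dom}}

Fix the design and the generator. Let $J$ be the power of two in $[4\sqrt n,8\sqrt n)$, and set
\[
r=\lceil\log_2n\rceil,\qquad A=N^3,\qquad R=25JNA^2,\qquad R'=4NRA^2.
\]
Let $\omega$ be the largest power of two not exceeding $(20n(k+1)rJR'A^2)^{-1}$, and let $D$ be the integer with $8n\le2^D\omega<16n$. Then $A,R,R',1/\omega$ and $2^D$ are polynomial.

\medskip
\emph{Step 1: a template.} We describe a network $f^*$ with the architecture of the prior, in which some weights are free variables. Weights that are not mentioned are zero. The network works in four stages and carries $x$ until the last one.

(a) \emph{Addresses.} It computes the pairs $(I_t(x),I'_t(x))$, $t\in[r]$, of Lemma \ref{lem:hash}. At the design points they belong to $[J]^2$. For each $i$ there is an index $t(i)$ for which the pair of $x_i$ differs from the pairs of all other design points.

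(b) \emph{Tables.} It then goes through $r$ blocks of four layers, one for each $t$. We drop the index $t$ and describe one block, together with the levels of its neurons.
\begin{center}
\begin{tabular}{clll}
layer&neurons&values&level\\ \hline
1&two column inputs&$I'/J$ and $1$&$3/2$\\
2&two row inputs&$RI/J$ and $R$&$1/2$\\
2&column neurons&$\psi_p=\rho(a'_pI'/J+b'_p)$&$1/2$\\
3&gates&$\chi_j=\rho\big(R(a_jI/J+b_j)+\sum_pB_{jp}\psi_p\big)$&$-1/2$\\
4&collectors, $0\le\ell\le k$&$Z_\ell=\rho\big(R'+\sum_jv_{\ell j}\chi_j\big)$&$-3/2$
\end{tabular}
\end{center}
The weights $a',b',a,b,v,B$ are free, and different blocks have different free weights. Each layer also contains $O(\log^2n)$ carriers, for $x$, for the addresses and for the partial sums of
\[
g_\ell(x)=\frac14+\frac1{4rR'}\sum_{t=1}^rZ_{t,\ell}(x),\qquad0\le\ell\le k.
\]
\emph{All} other neurons of layer 2 are column neurons, and \emph{all} other neurons of layer 3 are gates. There are thus at least $N/2$ of each kind.

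(c) \emph{Folding.} Let $\Delta(t)=2\rho(t)-4\rho(t-1/2)$ be the tent map on $[0,1]$. The network computes $U_\ell(x)=\Delta^D(g_\ell(x))$ for $0\le\ell\le k$. The iterate $\Delta^D$ has period $2^{1-D}$, and maps each dyadic interval of length $2^{-D}$ affinely onto $[0,1]$.

(d) \emph{Output.} The network computes $G(x,U_1(x),\dots,U_k(x))$. It carries this value and $U_0(x)$ separately to the last layer and, with $\eta'=(1+1/n)\eta$, returns
\[
f^*(x)=G(x,U_1(x),\dots,U_k(x))+\eta'(2U_0(x)-1).
\]
Apart from the final carriers, the construction has depth $O(\log n)<L$, so it fits in the architecture.

\medskip
\emph{Step 2: the cost of the template.} Give level $0$ to every neuron not listed in the table. All exponents then lie in $[-1/2,4]$, and the free weights have exponent $0$. The only other weights with exponent less than $1/2$ are
\begin{itemize}
\item those from the column inputs to the row inputs and to the carriers of layer 2;
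\item those from the carriers of layer 3, and from the constant unit, to the collectors.
\end{itemize}
There are $O(\log^4n)$ of them in each block. We declare them prescribed, along with all nonzero fixed weights of the template, and take their values in the template as targets. This makes $s+O(L\log^4n)$ prescribed weights. By Lemma \ref{lem:plant},
\begin{equation}\label{cost}
\Pi(\Omega_1)\ge e^{-CK_n(s)}.
\end{equation}
From now on we fix the weights that are not free, at a point of $\Omega_1$. If $w$ is the weight vector of the template, the actual network $f$ has rescaled weight vector $w+e$, where $|e|_\infty\le\sigma^{1/3}$ and $e$ does not depend on the free weights.

\medskip
\emph{Step 3: the values $g_\ell(x_i)$ can be moved separately.} Call $-b'_p/a'_p$ and $-b_j/a_j$ the thresholds of column neuron $p$ and of gate $j$. For $\iota\in[J]$ let
\[
H_\iota=\Big[\frac{\iota-4/5}J,\frac{\iota-3/5}J\Big],\qquad H'_\iota=\Big[\frac{\iota-2/5}J,\frac{\iota-1/5}J\Big].
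\]
Let $\Omega_2$ be the event that all the weights $a',b',a,b,v$ are bounded by $A$ and that, in every block and for every $\iota$,
\begin{itemize}
\item[(i)] each of $H_\iota$ and $H'_\iota$ contains the threshold of a column neuron with $a'_p\in[1,2]$;
\item[(ii)] $H_\iota$ contains the thresholds of at least $k+1$ gates with $a_j\in[1,2]$, the first $k+1$ of which form \emph{group} $\iota$;
\item[(iii)] the square matrix $(v_{\ell j})$, with $j$ in group $\iota$, has an inverse with entries bounded by $A$.
\end{itemize}
We claim that $\Pi(\Omega_2)\to1$. The bound on the weights follows from (H3). A given neuron meets the requirement in (i) or (ii) for a given interval with probability at least $h(2)^2/(5J)$. The number of such neurons is therefore binomial with mean $\gtrsim\log^3n$, and Chernoff's bound shows that it is at most $k$ with probability at most $\exp(-\log^3n/C)$. For (iii), note that $v$ is independent of the groups. Each row of the inverse has Euclidean norm equal to the reciprocal of the distance from one column to the span of the others. The scalar product of a column with a fixed unit vector has density at most $h(0)\sqrt{k+1}$. Hence (iii) fails with probability at most $2h(0)(k+1)^{3/2}/A$. A union bound over the $rJ$ pairs $(t,\iota)$ proves the claim.

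Fix $a',b',a,b,v$ in $\Omega_2$. Only the matrices $B$ remain random, and we let $B$ stand for all $r$ of them. Suppose that $|B|_\infty\le2A$ and consider a design point. We have $|\sum_pB_{jp}\psi_p|\le4NA^2$ and $\chi_j\le3RA$. The collectors therefore have pre-activations in $[1,2R']$, and $g_\ell\in[1/4,3/4]$. Since $R/(5J)=5NA^2$,
\begin{equation}\label{gate}
\text{a gate of group $\iota$ has pre-activation $\ge1$ if $I\ge\iota$, and $\le-1$ if $I<\iota$.}
\end{equation}

If $p,p'$ are the two neurons in (i), with thresholds $t_p<t_{p'}$, then for $I'\in[J]$
\[
\frac{\psi_p/a'_p-\psi_{p'}/a'_{p'}}{t_{p'}-t_p}=\ind\{I'\ge\iota\}.
\]
Taking the difference of two consecutive such functions (or just the last one), we get for each $\iota'\in[J]$ a vector $\mu'$ with
\[
|\mu'|_\infty\le5J,\qquad\sum_p\mu'_p\psi_p=\ind\{I'=\iota'\}.
\]
Next, given $\iota$ and $\ell$, define a vector $\mu$ as follows. On group $\iota$ it is column $\ell$ of the inverse in (iii). On group $\iota+1$, if $\iota<J$, it is minus column $\ell$ of the inverse for that group. Elsewhere it is zero. Then $|\mu|_\infty\le A$ and, by \eqref{gate},
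\[
\sum_jv_{\ell'j}\mu_j\ind\{\chi_j>0\}=\ind\{\ell'=\ell\}\ind\{I=\iota\}.
\]
As long as $|B|_\infty\le2A$, adding $z\mu_j\mu'_p$ to each $B_{jp}$ thus adds exactly $z$ to $Z_\ell$ at the address $(\iota,\iota')$, and changes no collector value at any other index or address.

For each pair $(i,\ell)$, apply this in block $t(i)$, at the address of $x_i$, with $z=4rR'u_{i\ell}$. Summing the changes defines a linear map $u\mapsto\cL u$. By the choice of $\omega$, for $u\in[0,\omega]^{n(k+1)}$ and $|B|_\infty\le A$,
\begin{equation}\label{shift}
|\cL u|_\infty\le1/A,\qquad g_\ell(x_i;B+\cL u)=g_\ell(x_i;B)+u_{i\ell}\quad\text{for all }i,\ell.
\end{equation}

\medskip
\emph{Step 4: a random shift.} Let $\Phi(B)$ be the indicator that $(f(x_i))_{i\le n}\in S$, and let $h_-(t)=h(|t|+1/A)\ind\{|t|\le A\}$. By (H1), $h(t+t')\ge h_-(t)$ for $|t'|\le1/A$. Translation invariance of Lebesgue measure gives, for each $u$ as in \eqref{shift},
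\[
\int\Phi(B)\prod h(B_{jp})\,dB\ \ge\ \int\Phi(B+\cL u)\prod h_-(B_{jp})\,dB.
\]
The product has at most $rN^2$ factors, each of mass at least $1-2(h(0)+c_2)/A$, so its total mass is at least $1/2$. Let $u$ be uniform on $[0,\omega]^{n(k+1)}$. In view of \eqref{cost} and $\Pi(\Omega_2)\to1$, it remains to prove that, for each $B$ with $|B|_\infty\le A$,
\begin{equation}\label{goal}
E_u\Phi(B+\cL u)\ge\frac14\Big(\bigotimes_{i=1}^nQ(\cdot|x_i)\Big)(S).
\end{equation}

\medskip
\emph{Step 5: from the template to the actual network.} Since $\omega$ is a multiple of the period of $\Delta^D$, \eqref{shift} shows that in the template the variables $U_\ell(x_i)$ are iid uniform on $[0,1]$. Condition on the $u_{i\ell}$ with $\ell\ge1$. This fixes $G_i=G(x_i,U_1(x_i),\dots,U_k(x_i))$. For $t>0$ let $\mathcal C(t)=\prod_i[G_i-t,G_i+t]$, and set $\eta''=(1+1/(2n))\eta$.

The vector $(g_0(x_i))_i$ is uniform on a cube of side $\omega$. The dyadic cubes of side $2^{-D}$ contained in it fill a fraction at least $(1-1/(8n))^n\ge7/8$ of its volume. Condition on one of them. On it, the output $y=(f^*(x_i))_i$ of the template is an invertible affine function of $(u_{i0})_i$, and it is uniform on $\mathcal C(\eta')$. Write $w(y)$ for the weights of the template and $F(y)=(f(x_i))_i$ for the output of the actual network, whose weights are $w(y)+e$. The map $y\mapsto w(y)$ has a polynomial Lipschitz constant.

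Let $y$ range over $\mathcal C(\eta'')$, and consider the template at a design point. The hidden neurons whose pre-activations can vary are the following.
\begin{itemize}
\item The gates that belong to a group, the collectors, and the carriers of the partial sums. Their pre-activations have absolute value at least $1/4$.
\item The neurons that compute and carry $U_0$. On $\mathcal C(\eta'')$, $U_0$ is at distance at least $1/(8n)$ from $\{0,1\}$. For $1\le j\le D$, the map $\Delta^j$ is $2^D$-Lipschitz and sends $\{0,1/2\}$ into $\{0,1\}$. So these pre-activations have absolute value at least $2^{-D}/(8n)$.
\end{itemize}
By continuity, all their signs are constant on $\mathcal C(\eta'')$. We apply Lemma \ref{lem:pert} with $\veps=\sigma^{1/3}$. There $\log\Lambda=O(\log^{2+\delta}n)$, so that $\Lambda^2\veps$ is smaller than any negative power of $n$. For $y,y'\in\mathcal C(\eta'')$ we obtain
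\[
|F(y)-y|_\infty\le\frac\eta{2n},\qquad|(F(y)-y)-(F(y')-y')|_\infty\le\frac{|y-y'|_\infty}{n^2}.
\]
For $z\in\mathcal C(\eta)$, the map $y\mapsto z-(F(y)-y)$ is thus a contraction of $\mathcal C(\eta'')$ into itself. Its fixed point satisfies $F(y)=z$, so $F(\mathcal C(\eta''))\supset\mathcal C(\eta)$. Also, $F$ is $(1+n^{-2})$-Lipschitz for $|\cdot|_\infty$, and so it multiplies volumes by at most $(1+n^{-2})^n$. The conditional probability that $F(y)\in S$ is therefore at least
\[
\frac{\Leb(S\cap\mathcal C(\eta))}{(1+n^{-2})^n(2\eta')^n}\ \ge\ \frac13\,\frac{\Leb(S\cap\mathcal C(\eta))}{(2\eta)^n}.
\]
The last ratio is the probability that $(G_i+\eta V_i)_i\in S$, for $V_i$ iid uniform on $[-1,1]$. Summing over the dyadic cubes and integrating over the $u_{i\ell}$ with $\ell\ge1$ gives \eqref{goal}, since $7/24\ge1/4$.\qed

\subsection{Proof of Theorem \ref{thm:oracle}}

We first truncate the response. Let $b=n^{2c}$, and obtain $P'(\cdot|x)$ from $P_0(\cdot|x)$ by spreading the mass outside $[-b,b]$ uniformly over $[-b,b]$. The density of $P'(\cdot|x)$ is at most $c+1$. By Markov's inequality the joint law $P'$ satisfies $d_{TV}(P',P_0)\le c/n^2$. The laws of the two samples thus differ by at most $c/n$ in total variation. Since $d_H^2\le2$, the triangle inequality shows that it is enough to prove the theorem with $P'$ in place of $P_0$.

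Next we give the generator a density bounded from below. Let $\varphi$ be the piecewise linear function on $[0,1]$ that takes the values $-3b,3b,0,0$ at $0,1/n,2/n,1$. Define
\[
G'(x,u,u')=C_b(G(x,u))+\varphi(u').
\]
Then $(G',\eta)$ is a generator of size $s+O(\log n)$, for a larger constant $c$. Let $Q'_\al$ be its law after convolution, and let $W=\eta V+\al^{-1/2}\xi$. The law of $\varphi(U')$ dominates $(6bn)^{-1}$ times Lebesgue measure on $[-3b,3b]$, and $P(|W|\le b)\ge1/2$. Hence $Q'_\al(\cdot|x)$ has density at least $(12bn)^{-1}$ on $[-b,b]$.

Fix $x$ and omit it from the notation. By symmetry of $W$, and because $P'$ is supported in $[-b,b]$,
\[
P(|G(x,U)|>b)\le2Q_\al(|y|>b)\le2d_H^2(P',Q_\al).
\]
It follows that $d_{TV}(Q_\al,Q'_\al)\le2d_H^2(P',Q_\al)+2/n$. We now use the inequality $\KL(P,Q)\lesssim(1+\log\|dP/dQ\|_\infty)\,d_H^2(P,Q)$ of \citet[Lemma 5]{bm}, and get
\begin{equation}\label{klb}
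\KL(P',Q'_\al)\lesssim\log n\,\big(d_H^2(P',Q_\al)+1/n\big).
\end{equation}

Let $\mathcal E$ be the event that the design points are at mutual distance at least $n^{-3/\nu}$. By Assumption \ref{hyp}, $P(\mathcal E^c)\le c_0/n$. Apply Theorem \ref{thm:dom} to $G'$ for each design in $\mathcal E$, convolve with the Gaussian noise, and integrate over the design. The law $M$ of the sample in the working model \eqref{work} then satisfies
\[
M\ge e^{-CK_n(s)}\,\ind_{\mathcal E}\cdot(P_X\otimes Q'_\al)^{\otimes n}.
\]
The conditional laws of $M$ are the measures $P_X\otimes\hat P_m$. Lemma \ref{lem:preq} and \eqref{klb} give the result.\qed

\subsection{Proof of Theorem \ref{thm:reg}}

\emph{A generator of Gaussian noise.} Fix $\veps\in(0,1/2)$ and let $b_n=\sqrt{2\log n}$. Let $p$ be the density on $[0,1]$ of $(1+\xi/b_n)/2$ conditioned on $|\xi|\le b_n$. Then $p\lesssim b_n$, and for each $\beta$ the $\beta$-H\"older norm of $\sqrt p$ is polylogarithmic in $n$. Choose $\beta$ with $1/(2\beta+1)<\veps$. Apply Lemma \ref{lem:approx}, with $q=0$, to $\sqrt p$ divided by this norm, and then apply Lemma \ref{lem:reject}. After an affine map, and since $P(|\xi|>b_n)\le2/n$, we obtain a network $\Gamma$ with
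\[
d_H^2\big(\text{law of }\Gamma(U),\cN(0,1)\big)\lesssim n^{\veps-1}.
\]
It has $O(\log^{3/2}n)$ inputs, depth $O(\log n)$, width and size $O(n^\veps)$, and polynomial weights.

\medskip
\emph{Proof of \eqref{r2}.} Let $g$ be any network of depth $O(\log n)$, width at most $N/4$ and size $s$, with polynomial weights. Take $\eta=1/n$ and
\[
G(x,u)=g(x)+(\tau_0^2-1/\al)^{1/2}\,\Gamma(u).
\]
If $\Gamma(U)$ were standard normal, $Q_\al(\cdot|x)$ would be the law of $g(x)+\eta V+\tau_0\xi$. The Hellinger distance decreases under Markov kernels, its square is convex, and $d_H^2(\cN(t,\tau_0^2),\cN(t',\tau_0^2))\le(t-t')^2/(4\tau_0^2)$. Hence
\[
d_H^2\big(P_0(\cdot|x),Q_\al(\cdot|x)\big)\lesssim(g(x)-f_0(x))^2+n^{\veps-1}.
\]
For any measurable $f_0$ with $\|f_0\|_\infty\le K$, Theorem \ref{thm:oracle} now gives
\begin{equation}\label{general}
\avg R_m\lesssim\|g-f_0\|^2\log n+\frac{(s+n^\veps)\log^{\gamma-1}n}n.
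\end{equation}
For $f_0\in\cG$, take $g$ from Lemma \ref{lem:approx}. Its width is $o(\sqrt n)$, and $s\log^{\gamma-1}n\lesssim n\phi_n^2$. As $n\phi_n^2$ is larger than some positive power of $n$, a small enough $\veps$ gives \eqref{r2}.

\medskip
\emph{Proof of \eqref{r1} and \eqref{r3}.} Fix $m$, the data and $x$. Let $B=\log n$ and
\[
e(x)=d_H\big(P_0(\cdot|x),\hat P_m(\cdot|x)\big)+1/n.
\]
Let $F=f(x)$ with $f\sim\Pi_{\al,m}$, let $W=\al^{-1/2}\xi$ be independent of $F$, and let $Y\sim P_0(\cdot|x)$. The variance of $W$ is at most $\tau_0^2$. By symmetry of $W$,
\[
P(|F|>B/2)\le2P(|F+W|>B/2)\le2e(x).
\]
On the event $\{|F|\le B/2,\ |W|\le B/2\}$ we have $C_B(F)+W=C_B(F+W)$. Using Gaussian tail bounds and $d_{TV}\le d_H$, we get for $j=1,2$
\begin{align*}
E(C_B(F)+W-f_0(x))^j&=E(C_B(F+W)-f_0(x))^j+O(B^je(x))\\
&=E(C_B(Y)-f_0(x))^j+O(B^je(x))\\
&=E(\tau_0\xi)^j+O(B^je(x)).
\end{align*}
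For $j=1$ this reads $|\hat f_m(x)-f_0(x)|\lesssim Be(x)$. For $j=2$ it reads
\[
\big|E(C_B(F)-f_0(x))^2+1/\al-\tau_0^2\big|\lesssim B^2e(x).
\]
Averaging over $x$, the data and $m$, we deduce \eqref{r1} and \eqref{r3} from \eqref{r2}, using the Cauchy--Schwarz inequality for the latter.

\medskip
\emph{Interpolation.} Let $\al=\infty$. The samples for which some $\Pi_{\infty,m}$ gives positive mass to networks that do not interpolate form a null set under \eqref{work}. Apply Theorem \ref{thm:dom} with $G(x,u)=2B(2u-1)$ and $\eta=1$, for which $Q(\cdot|x)$ has a positive density on $[-B,B]$. It shows that this set is also $P_0^{\otimes n}$-null within $\mathcal E\cap\{\max_i|Y_i|\le B\}$. This event has probability tending to one, and on it the clipping does not affect the values $Y_i$.\qed

\subsection{Proof of Theorem \ref{thm:dens}}

Apply Lemma \ref{lem:approx} to $\sqrt{p_0}$, and then Lemma \ref{lem:reject} with $b=K\vee1$. This gives a network $G$ with $O(\log n)$ random inputs, depth $O(\log n)$, width $o(\sqrt n)$, polynomial weights and size $s\lesssim n\phi_n^2\log^{2-\gamma}n$. The law of $G(x,U)$ is within Hellinger distance $O(\phi_n)$ of $P_0(\cdot|x)$, uniformly in $x$.

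The densities $p_0(\cdot|x)$ are uniformly bounded and uniformly H\"older on $[0,1]$, with exponent $\beta'=\prod_i(\beta_i\wedge1)$. Convolution with the law of $\eta V$ therefore moves $P_0(\cdot|x)$ by $O(\eta^{\beta'})$ in total variation. With $\eta=n^{-1/\beta'}$ we get $d_H^2(P_0(\cdot|x),Q(\cdot|x))\lesssim\phi_n^2$. Since $K_n(s)\lesssim n\phi_n^2\log n$, Theorem \ref{thm:oracle} concludes the proof.\qed

\appendix

\section{Average predictive risk}

The next lemma is a form of the bound of \citet{barron}, proved with a Hellinger martingale in the spirit of \citet{walker}. It does not require the predictive laws to have densities.

\begin{lemma}\label{lem:preq}
Let $P$ and $Q$ be laws of a pair $(X,Y)$ with the same first marginal. Let $M$ be a law on $n$ pairs, and let $M_m$ be any version of the conditional law of pair $m+1$ given the first $m$. Suppose that $M\ge e^{-K'}\ind_{\mathcal E}\cdot Q^{\otimes n}$, where $K'\ge0$ and the event $\mathcal E$ depends only on $X_1,\dots,X_n$. Then, under $P^{\otimes n}$,
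\[
E\sum_{m=0}^{n-1}d_H^2(P,M_m)\le K'+n\KL(P,Q)+2+2nP^{\otimes n}(\mathcal E^c).
\]
\end{lemma}

\begin{proof}
We may assume that $\KL(P,Q)<\infty$. Put $\Sigma=\sum_md_H^2(P,M_m)$ and $\Theta=\sum_i\log(dP/dQ)(X_i,Y_i)$. Let $\pi_m$ be a jointly measurable density, with respect to $P$, of the absolutely continuous part of $M_m$. Then $\pi=\prod_m\pi_m(X_{m+1},Y_{m+1})$ is a density, with respect to $P^{\otimes n}$, of the absolutely continuous part of $M$. The assumption gives $\pi\ge\ind_{\mathcal E}e^{-K'-\Theta}$ almost surely.

We have $\int\sqrt{\pi_m}\,dP=1-d_H^2(P,M_m)/2\le e^{-d_H^2(P,M_m)/2}$. Successive conditioning gives $E[\sqrt\pi\,e^{\Sigma/2}]\le1$, and thus $E[\ind_{\mathcal E}e^{(\Sigma-K'-\Theta)/2}]\le1$. Since $t\le e^t$,
\[
E[\ind_{\mathcal E}\Sigma]\le K'+E[\ind_{\mathcal E}\Theta]+2.
\]
Given the design, the expectation of $\Theta$ is a sum of Kullback--Leibler divergences, and so is nonnegative. Hence $E[\ind_{\mathcal E}\Theta]\le n\KL(P,Q)$. On $\mathcal E^c$ we use $\Sigma\le2n$.
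\end{proof}

\section{Additional properties of ReLU networks}

We use the following approximation result of \citet[Section 5.1 and Appendices C.2 and D]{ce}, which rests on Theorem 2 of \citet{kl}. We state it for the network that their proof constructs before it is padded to depth $L$.

\begin{lemma}\label{lem:approx}
Let $W_n=(n\phi_n^2/\log^\gamma n)^{1/2}$. For every $f\in\cG$ there is a network $g$ of depth $O(\log n)$, width $O(W_n)$ and size $O(W_n^2\log n)$, with polynomial weights, such that $\|g-f\|_\infty\lesssim\phi_n$. The constants depend only on the parameters of $\cG$ and on $\gamma$.
\end{lemma}

Part (a) of the next lemma is standard. Part (b) controls second differences.

\begin{lemma}\label{lem:pert}
Consider networks $f_w$ of depth $L$ and width $N\ge d$ at a point $x\in[0,1]^d$. Let $|w|_\infty,|w'|_\infty\le A_1$ with $A_1\ge1$, let $|e|_\infty\le\veps\le1$, and set $\Lambda=(4A_1(N+1))^{L+1}$.
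\begin{itemize}
\item[(a)] Replacing $w$ by $w+e$ changes each pre-activation, and the output, by at most $\Lambda\veps$.
\item[(b)] Suppose that the pre-activations of each hidden neuron under $w$ and $w'$ either are equal, or have the same sign and absolute values larger than $\Lambda\veps$. Then
\[
\big|(f_{w+e}(x)-f_w(x))-(f_{w'+e}(x)-f_{w'}(x))\big|\le\Lambda^2\veps\,|w-w'|_\infty.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Lambda_1=2A_1(N+1)$. By induction, on the set of weights bounded by $2A_1$, the pre-activations of layer $l$ are bounded by $\Lambda_1^l$ and are Lipschitz in the weights with constant $l\Lambda_1^l\le\Lambda$. This gives (a).

For (b), let $z,z',\tilde z,\tilde z'$ be the pre-activations of layer $l$ under $w,w',w+e,w'+e$. Let $o,o',\tilde o,\tilde o'$ be the corresponding activations, with a constant $1$ appended. Put $E_l=|(\tilde z-\tilde z')-(z-z')|_\infty$, so that $E_1=0$. We claim that $|(\tilde o-\tilde o')-(o-o')|_\infty\le E_l$. For a neuron with $z=z'$, this holds because $\rho$ is $1$-Lipschitz. For any other neuron, it holds because the four pre-activations have the same sign, by (a).

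Let $W,W',\Xi$ be the blocks of $w,w',e$ in the next layer. The second difference in that layer is
\[
\Xi(\tilde o-\tilde o')+W\big[(\tilde o-\tilde o')-(o-o')\big]+(W-W')(\tilde o'-o').
\]
Therefore $E_{l+1}\le(N+1)(A_1E_l+2\Lambda\veps|w-w'|_\infty)$, and (b) follows by iteration.
\end{proof}

\begin{lemma}\label{lem:hash}
Let $x_1,\dots,x_n\in[0,1]^d$ be at mutual distance at least $n^{-c}$. Let $J$ be the power of two in $[4\sqrt n,8\sqrt n)$ and let $r=\lceil\log_2n\rceil$. There is a network of depth and width $O(\log n)$ and size $O(\log^2n)$, with polynomial weights and outputs $(I_t,I'_t)_{t\in[r]}$, such that $(I_t,I'_t)(x_i)\in[J]^2$ for all $t,i$, and such that for each $i$ there is a $t$ with $(I_t,I'_t)(x_i)\ne(I_t,I'_t)(x_{i'})$ for all $i'\ne i$.
\end{lemma}

\begin{proof}
Let $D_1=\lceil\log_2(2dn^c)\rceil$ and $D_2=D_1+2\log_2J$. Let $\theta(x)=w_0+\langle w,x\rangle\in[0,1)$, where $w_0$ and $w$ are independent and uniform on $[0,1/2)$ and $[0,1/(2d)]^d$. The binary digits of $\theta(x)$ of ranks $D_1+1$ to $D_2$ encode a pair in $[J]^2$.

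If $x_i$ and $x_{i'}$ have the same pair, then $2^{D_1}\langle w,x_i-x_{i'}\rangle$ is within $J^{-2}$ of $\Z$. Given all coordinates of $w$ but a suitable one, this variable is uniform on an interval of length at least $1$. The event thus has probability at most $4J^{-2}\le1/(4n)$, and $x_i$ shares its pair with probability at most $1/4$. Moreover, $2^{D_2}\theta(x_i)$ is within $n^{-2}$ of $\Z$ with probability $2n^{-2}$.

Take $r$ independent copies of $\theta$. Since $n4^{-r}+2r/n<1$, we can fix them so that each point has an unshared pair for some copy, and so that all the numbers $2^{D_2}\theta(x_i)$ are at distance at least $n^{-2}$ from $\Z$.

The digits are given by $t_0=\theta(x)$, $\epsilon_{j+1}=\ind\{t_j\ge1/2\}$ and $t_{j+1}=2t_j-\epsilon_{j+1}$. At the design points, $|t_j-1/2|\ge\veps:=2^{-D_2}n^{-2}$ for $j<D_2$, so that
\[
\epsilon_{j+1}=\big(\rho(t_j-1/2+\veps)-\rho(t_j-1/2)\big)/\veps.
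\]
Each step, including the update of the pair, uses $O(1)$ neurons with polynomial weights. We run the $r$ copies in parallel.
\end{proof}

The last lemma implements von Neumann's rejection method.

\begin{lemma}\label{lem:reject}
Let $p(\cdot|x)$ be densities on $[0,1]$ with $\sqrt p\le b$, where $1\le b\lesssim\sqrt{\log n}$. Let $g$ be a network of depth $D$, width $W$ and size $s$, with polynomial weights, such that $|g(x,y)-\sqrt{p(y|x)}|\le\veps\le1/2$ for all $x,y$. Set $j_0=\lceil16b^2\log n\rceil$. There is a network $G(x,u)$, with $u\in[0,1]^{3j_0}$, of depth $D+O(1)$, width $O(j_0W)$ and size $O(j_0(s+D)+j_0^2)$, with polynomial weights, such that for all $x$
\[
d_H^2\big(\text{law of }G(x,U),\,p(\cdot|x)\big)\lesssim\veps^2+1/n.
\]
\end{lemma}

\begin{proof}
Write $U=(T_j,S_j,S'_j)_{j\le j_0}$, and accept $T_j$ if $Z_j:=g(x,T_j)/(2b)-\max(S_j,S'_j)\ge0$. Let $g_+=\rho(g(x,\cdot))$, so that $g_+\le2b$ and $\|g_+\|_2\ge1/2$, where the norm is that of $L^2[0,1]$. Given $T_j$, acceptance has probability $g_+(T_j)^2/(4b^2)$. All proposals are thus rejected with probability at most $(1-1/(16b^2))^{j_0}\le1/n$. Otherwise the first accepted one has density $g_+^2/\|g_+\|_2^2$, which is within Hellinger distance $2\veps$ of $p(\cdot|x)$.

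The variable $\epsilon_j=n^2(\rho(Z_j+n^{-2})-\rho(Z_j))$ equals the indicator of acceptance, except with probability at most $2n^{-2}$. When this is so for all $j$, and some proposal is accepted, the first accepted proposal is
\[
G(x,U)=\sum_{j\le j_0}\rho\Big(T_j+\epsilon_j-1-\sum_{j'<j}\epsilon_{j'}\Big).
\]
The exceptional events have total probability $O(1/n)$. Since $\max(S,S')=S+\rho(S'-S)$, the function $G$ is a network with the stated dimensions.
\end{proof}

\section{Proof of Theorem \ref{thm:width}}

The case $a>1/2$ follows from \eqref{r2}. Let $a<1/2$ and $n/2\le m\le n$, so that $T<m$. Given the design, the map from the weights to $(f(X_i))_{i\le m}$ is locally Lipschitz from $\R^T$ to $\R^m$. Its range is Lebesgue null, which proves the last assertion.

Fix $\veps\in(0,1)$, and a network within $\veps/2$ of $f_0$ in supremum norm. Extend it to depth $L$ by carriers. Lemma \ref{lem:plant}, with all levels equal to $0$ and no free weights, and Lemma \ref{lem:pert}(a) give $\Pi(\|f-f_0\|_\infty\le\veps)\ge e^{-o(n)}$. With probability tending to one, every $f$ in this ball satisfies
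\[
\frac1m\sum_{i\le m}(Y_i-f(X_i))^2\le\tau_0^2+C\veps,
\]
where $C$ depends only on $\tau_0$.

The function $t\mapsto E\,C_B(\tau_0\xi-t)^2$ is nondecreasing in $|t|$ by Anderson's inequality. As $B\to\infty$, it tends to $\tau_0^2+t^2$ uniformly on $[-1,1]$. Fix $B$ so that it is at least $\tau_0^2+(t^2\wedge1)-\veps$ on $\R$.

The class of all networks with the given architecture has pseudo-dimension $O(TL\log T)$ \citep{bhlm}, which is $o(n)$. The same holds for the functions $(x,y)\mapsto C_B(y-f(x))$, and squaring is Lipschitz on $[-B,B]$. By the uniform law of large numbers for such classes, with probability tending to one every network $f$ satisfies
\[
\frac1m\sum_{i\le m}(Y_i-f(X_i))^2\ge\frac1m\sum_{i\le m}C_B(Y_i-f(X_i))^2\ge\tau_0^2+\mathcal D(f)-2\veps,
\]
where $\mathcal D(f)=\int\{(f-f_0)^2\wedge1\}\,dP_X$.

On these two events, $\Pi_{\al,m}[\mathcal D(f)>(C+3)\veps]\le e^{-\al m\veps/2+o(n)}$. As $\veps$ is arbitrary and $\mathcal D\le1$, we get $E_0\int\mathcal D\,d\Pi_{\al,m}\to0$, uniformly in $m$. By convexity of $d_H^2$,
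\[
E_0\int d_H^2\big(\hat P_m(\cdot|x),\cN(f_0(x),1/\al)\big)\,dP_X(x)\le\Big(2\vee\frac\al4\Big)E_0\int\mathcal D\,d\Pi_{\al,m}\to0.
\]
The triangle inequality gives $R_m\to d_H^2(\cN(0,\tau_0^2),\cN(0,1/\al))$, uniformly in $n/2\le m\le n$.\qed

\end{document}
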